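# Spatial Scan Statistics for Trajectories that Rarely Meet

Claude

*Autonomous unpublished manuscript*

## Abstract

In the full model of trajectory scan statistics, a region counts every trajectory that enters it. The known sampling bounds grow with the number of waypoints, and without a limit on waypoints the VC-dimension is unbounded. We show that a limit on how often trajectories meet each other can take its place. If any two trajectories in the plane meet at most $s$ times, then every family of semialgebraic regions of constant complexity has VC-dimension $O(\log(s+2))$, for any number of waypoints. So the VC-dimension is constant for unique shortest paths in an undirected plane road network.

For $n$ trajectories without self-intersections we also determine the growth function. With $\sigma=s+1$, disks induce $O(\sigma n^3)$ subsets and axis-parallel rectangles induce $O((\sigma n^5+\sigma^2n^4)\log^2(s+2))$. Apart from the logarithmic factor, both bounds are attained when $s\le 2^{\lfloor n/6\rfloor}$. In particular, although a rectangle has four parameters, rectangles induce $\Theta(n^5)$ subsets of $n$ pairwise disjoint curves in the worst case.

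## 1 Introduction

A spatial scan statistic searches a family of regions for the one where a marked subpopulation deviates most from the baseline. Matheny, Xie and Phillips [13] extended this search from points to trajectories. In their *full model*, a region counts each trajectory that enters it exactly once. The search scales because it runs on a random sample, whose size is governed by the VC-dimension. They bound this dimension by $O(\log k)$ after replacing each trajectory with $k$ points, which introduces a spatial error. They also show that with no limit on $k$ it is unbounded for halfplanes, disks and rectangles.

Their data, however, largely follow roads. A route may have thousands of waypoints, yet two unique shortest routes that have separated never meet again. This suggests a question. Does the complexity of the full model come from the waypoints, or from the way trajectories weave through one another? We show that in the plane, waypoints cost nothing once the weaving is bounded.

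**Our Contributions.** Section 3 introduces the model in which any two trajectories meet at most $s$ times. Throughout, $\sigma=s+1$.

Section 4 bounds the VC-dimension by $O(\log(s+2))$ for all semialgebraic regions of constant complexity. It also shows that the sample size depends only on the *average* number of meetings. Neither bound involves waypoints, arclength or spatial error.

Sections 5 and 6 give nearly matching bounds for disks and rectangles on trajectories without self-intersections. Disks keep the exponent 3 that they have on points. The exponent of rectangles rises from 4 to 5, already for disjoint curves, and it stays at 5 for every fixed $s$. Table 1 summarizes the results.

| Regions | Subsets induced on $n$ trajectories | Largest VC-dimension, $s\to\infty$ |
|---|---|---|
| Constant complexity | $(\sigma n+1)^{O(1)}$ | $O(\log s)$ |
| Disks | $\Theta(\sigma n^3)$ | $(1+o(1))\log_2 s$ |
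| Rectangles | $\sigma n^5+\sigma^2n^4$, within a factor $O(\log^2(s+2))$ | $(2+o(1))\log_2 s$ |

*Table 1: Worst-case bounds in the plane. The last two rows assume no self-intersections. The lower bounds in the middle column assume $s\le2^{\lfloor n/6\rfloor}$.*

## 2 Preliminaries and Overview

**Trajectory models.** A trajectory $t$ is a polygonal curve of positive length in the plane, with a parametrization $\gamma_t:[0,1]\to\mathbb R^2$. Its vertices are its *waypoints*. It is *simple* if $\gamma_t$ is injective. We always test a region against the whole curve.

**Range spaces.** The *pattern* of a region $R$ on a set $T$ of trajectories is
$$T(R)=\{t\in T: t\cap R\ne\emptyset\}.$$
A family $\mathcal C$ of regions *shatters* a set if it induces every subset as a pattern. The VC-dimension is the largest size of a shattered subset of $T$.

The family has *constant complexity* if each region is a Boolean combination of a bounded number of polynomial inequalities of bounded degree. Constants may depend on these bounds. Disks and rectangles are closed with nonempty interior, and rectangles are axis-parallel.

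**Statistical discrepancy.** Let $r(R)$ and $b(R)$ be the fractions of the marked trajectories and of all trajectories that meet $R$. The linear scan statistic is $\max_{R\in\mathcal C}|r(R)-b(R)|$. A sample is an *$\varepsilon$-sample* if it estimates the fraction meeting $R$ within $\varepsilon$ for all $R\in\mathcal C$. Maximizing over $(\varepsilon/4)$-samples of the two populations gives a region within $\varepsilon$ of optimal.

**Standard tools.** We use four facts.

- **(F1)** A set system of VC-dimension at most $D$ on $N$ elements has at most $(N+1)^D$ sets [14].
- **(F2)** Every continuous map of the graph $K_5$ to the plane sends some two vertex-disjoint edges to intersecting sets (van Kampen–Flores; see [15]).
- **(F3)** Any $N$ regions of constant complexity partition the plane into $O(N^2)$ path-connected cells, each inside or outside each region [4].
- **(F4)** If two closed, connected semialgebraic subsets cover a convex semialgebraic set, then their intersection is path-connected. This is the Mayer–Vietoris sequence in degree zero [4].

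**Remaining challenges.** The usual way to count patterns is to move a region until it is held in place by a few objects. A curve with many waypoints can hold a region in arbitrarily many places, so this count depends on $k$. We replace it with planarity arguments.

## 3 The Bounded-Meeting Model

**Mathematical Definition.** The *meeting number* $\chi(t,t')$ is the larger of the numbers of connected components of $\gamma_t^{-1}(t')$ and of $\gamma_{t'}^{-1}(t)$. For simple trajectories it is the number of components of $t\cap t'$. Thus a crossing counts once, and so does a shared stretch of road of any length. Note that $\chi(t,t)=1$.

A set is *$s$-meeting* if $\chi\le s$ for every two distinct members. Its *mean meeting number* $\bar s(T)$ is the expectation of $\chi(t,t')$ for two independent uniform draws from $T$.

**Motivating scenarios.** Consider an undirected road network, drawn without edge crossings, in which shortest paths are unique. If two shortest paths share two vertices, then they share the subpath between them. So shortest paths are simple and $1$-meeting. Trips made of at most $j$ shortest-path legs are $j^2$-meeting. The mean meeting number also accommodates data in which a few pairs meet very often.

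## 4 Trajectory Sampling

We start with the case where both the objects and the regions are disjoint.

**Lemma 4.1.** *Let $\mathcal A$ and $\mathcal B$ each be a family of pairwise disjoint, path-connected subsets of the plane, with $|\mathcal A|=N$. The members of $\mathcal B$ induce at most $(N+1)^4$ patterns on $\mathcal A$.*

*Proof.* Suppose $A_1,\dots,A_5$ are shattered. For each pair $i<j$, choose $B_{ij}\in\mathcal B$ that meets $A_i$ and $A_j$ and none of the other three. Pick a point in each $A_i$, and join the $i$th point to the $j$th by a path in $A_i\cup B_{ij}\cup A_j$. Vertex-disjoint edges receive disjoint paths, contradicting (F2). Now apply (F1). ∎

The next step removes the disjointness of the regions by exchanging the roles of the two families.

**Lemma 4.2.** *Let $\mathcal C$ have constant complexity. There is a constant $D$ such that $\mathcal C$ has VC-dimension at most $D$ on every family of pairwise disjoint, path-connected sets.*

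*Proof.* Suppose $M\ge2$ such sets are shattered. Give them distinct binary codes of length $N=\lceil\log_2M\rceil$. For each position, choose a region that meets exactly the sets with a 1 in that position.

By (F3), these $N$ regions define $O(N^2)$ disjoint, path-connected cells. The cells that a set meets determine its code. Apply Lemma 4.1 with the cells as $\mathcal A$ and the $M$ sets as $\mathcal B$. It gives $M=O(N^8)=O(\log^8M)$, so $M$ is bounded. ∎

**Theorem 4.1.** *Let $\mathcal C$ have constant complexity. Consider $n$ trajectories, possibly self-intersecting or repeated, whose meeting numbers sum to $X$ over all unordered pairs. Then $\mathcal C$ induces at most $(8X+n+1)^D$ patterns on them. In particular, the VC-dimension on any $s$-meeting set is $O(\log(s+2))$.*

*Proof.* Label each point of the plane with the set of trajectories that contain it. Cut the parameter interval of each $t$ at the endpoints of the components of $\gamma_t^{-1}(t')$, for all other $t'$. Treat the cut points as pieces too. There are at most $8X+n$ pieces in total, and the label is constant on the image of each.

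Repeatedly merge images that intersect. Such images have the same label. We obtain at most $8X+n$ pairwise disjoint, path-connected sets, and every trajectory is a union of some of them. The pattern on these sets therefore determines the pattern on the trajectories. Lemma 4.2 and (F1) give the bound.

If an $s$-meeting set of size $n$ is shattered, then $2^n\le(4sn^2+n+1)^D$, so $n=O(\log(s+2))$. ∎

Because Theorem 4.1 uses only the sum $X$, an average bound is enough for sampling.

**Theorem 4.2.** *Let $\mathcal C$ have constant complexity, let $T$ be a finite set of trajectories, and let $\varepsilon,\delta\in(0,1/2)$. A sample $S$ of*
$$O\!\left(\frac{\log(\bar s(T)+2)+\log(1/\delta)}{\varepsilon^2}\right)$$
*independent uniform draws is an $\varepsilon$-sample with probability at least $1-\delta$.*

*Proof.* Fix $S$, and suppose $p\ge2$ patterns pairwise differ on more than an $\eta$ fraction of $S$. Draw $j=\lceil(2/\eta)\ln(2p)\rceil$ members of $S$ independently.

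Two of the patterns agree on all draws with probability at most $1/(4p^2)$. So all $p$ remain distinct with probability at least $7/8$. By Markov's inequality, the draws have $X\le\bar s(S)j^2$ with probability at least $1/2$. Both events hold for some outcome, and Theorem 4.1 gives $p\le(8\bar s(S)j^2+j+1)^D$. Hence
$$\log p=O\big(\log((\bar s(S)+2)/\eta)\big).$$

This bounds the logarithm of the empirical $L_2$ covering number at radius $\sqrt\eta$. By symmetrization and Dudley's entropy integral [5], the expected largest error is
$$O\Big(|S|^{-1/2}\,\mathbb E\sqrt{\log(\bar s(S)+2)}\Big).$$
We have $\mathbb E\,\bar s(S)\le\bar s(T)+1$, so Jensen's inequality bounds this by $O(\sqrt{\log(\bar s(T)+2)/|S|})$. Changing one draw changes the largest error by at most $1/|S|$. The bounded differences inequality [5] completes the proof. ∎

## 5 Counting Patterns for Disks and Rectangles

The exponent $D$ above is large. We now find the true exponents for disks and rectangles. In this section $T$ is an $s$-meeting set of $n$ simple trajectories. A trajectory *touches* a region if it meets the region but not its interior.

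### 5.1 Reduction to Three Contacts

**Lemma 5.1.** *Without losing any disk or rectangle pattern, we may replace $T$ with $n$ simple trajectories such that:*

1. *all edges are axis-parallel, and no two trajectories have waypoints with a common $x$- or $y$-coordinate;*
2. *any two trajectories cross at most $2s$ times;*
3. *no disk touches four trajectories.*

*Proof.* Choose a region for each pattern. Enlarge it slightly, so that it has the same pattern and touches no trajectory. All patterns now survive small perturbations in the Hausdorff distance.

View the union of $T$ as a plane graph, and put a small disk around each vertex. Orient the $i$th trajectory. Outside the disks, shift it to its left by $i\eta$, for a tiny $\eta$. Inside each disk that it passes through, join its two loose ends by a chord. At its first and last vertex, stop at the disk.

Two trajectories now meet only where chords cross, at most once per disk. If they pass through a vertex along the same two edges, their left-to-right order is the same at entry and exit, so their chords do not cross. Every crossing therefore occurs at an end of a component of their original intersection. There are at most $2s$ such ends.

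Perturb the curves so that no three share a point. Near each crossing, make one curve horizontal and the other vertical. Elsewhere, replace the edges with fine staircases.

Finally, translate each curve by a small generic vector, which gives (1). For (3), fix a disk. The translations of one curve that touch it form a semialgebraic set of dimension at most 1. So the quadruples of translations that touch a common disk have dimension at most $3+4<8$, and a generic choice avoids them. ∎

We assume this general position from now on, and rename $2s$ as $s$. By (1), each intersection is a crossing of a horizontal edge with a vertical edge, and no three trajectories share a point.

**Lemma 5.2.** *Consider either disks or rectangles. For all but at most $n^2+1$ patterns $P$, there is a region $R$ of the same kind that touches at least three trajectories and satisfies $T(\operatorname{int}R)\subseteq P\subseteq T(R)$.*

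*Proof.* Describe a disk by its center $\xi\in\Xi=\mathbb R^2$ and a radius. Describe a rectangle by its center and aspect ratio, $\xi\in\Xi=\mathbb R^2\times(0,\infty)$, and a radius in the norm given by that aspect ratio. Let $f_t(\xi)$ be the distance from the center to $t$ in the relevant norm. This function is continuous and semialgebraic. The region of radius $\rho$ meets $t$ when $f_t\le\rho$, and its interior meets $t$ when $f_t<\rho$.

We first show that each bisector $Z_{AB}=\{f_A=f_B\}$ is path-connected. Start at a point with $f_A\le f_B$ and move the center straight toward a nearest point of $A$. Then $f_A$ falls at unit speed and $f_B$ falls at most at unit speed, so the inequality persists. We end in the connected set $\{f_A=0\}$. Thus $\{f_A\le f_B\}$ is connected, and so is $\{f_B\le f_A\}$. Now apply (F4).

Let $P$ be a pattern other than $\emptyset$ and $T$. The set
$$\Omega_P=\Big\{\xi:\max_{t\in P}f_t(\xi)<\min_{t\notin P}f_t(\xi)\Big\}$$
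is open and nonempty. At most $n-1$ patterns have $\Omega_P=\Xi$, since these patterns are nested. For any other $P$, take a boundary point $\xi_0$ of $\Omega_P$. There are $A\in P$ and $B\notin P$ with $\xi_0\in Z_{AB}$ and
$$\{t:f_t<f_A\}\subseteq P\subseteq\{t:f_t\le f_A\}\tag{$*$}$$
at $\xi_0$.

Suppose no third function equals $f_A$ anywhere on $Z_{AB}$. Then $\{t:f_t<f_A\}$ is constant on $Z_{AB}$, so the pair $(A,B)$ determines $P$. This accounts for at most $n(n-1)$ patterns.

Otherwise, walk in $Z_{AB}$ from $\xi_0$ to the first point where a third function equals $f_A$. This may be $\xi_0$ itself. By continuity, $(*)$ holds there. The common value is positive because no three trajectories share a point. Take the region with this radius. ∎

The next lemma is where the bound on crossings enters.

**Lemma 5.3.** *Let $Q$ consist of two or three trajectories, and choose finitely many points off $Q$, called hubs. From each hub draw segments, called legs. Suppose that each leg meets $Q$ only at its far end, which is not a crossing of $Q$, and that legs are disjoint apart from common endpoints. Let $a_v$ be the number of times the trajectory reached by the legs changes as we go once around hub $v$. Then*
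$$\sum_v(a_v-2)\le12s+6.$$

*Proof.* Discard the hubs with $a_v=0$. At every other hub, keep $a_v$ legs so that cyclically consecutive legs reach different trajectories.

Removing the crossings splits $Q$ into $M\le3(2s+1)$ disjoint arcs. In each arc, contract the subarc spanned by the ends of legs. This gives a plane bipartite multigraph between hubs and arcs, with the same cyclic order at each hub.

No facial walk has length 2, since such a walk would use consecutive legs of one hub ending on the same arc. Euler's formula, applied to each component, shows that there are at most twice as many edges as vertices. Hence $\sum_v(a_v-2)\le2M$. ∎

### 5.2 Disks

**Theorem 5.1.** *Disks induce $O(\sigma n^3)$ patterns on any $s$-meeting set of $n$ simple trajectories.*

*Proof.* Fix a triple $Q$ and consider the disks that touch all its members. No contact is at a crossing of $Q$, since a disk whose boundary passes through a crossing has one of the two edges entering its interior.

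Use the centers as hubs, each with three radii to contact points as legs. An interior point of such a radius has a unique nearest point on $Q$, namely the end of the radius. A center has at least three nearest points. So no center lies inside a leg, and legs do not cross.

Each hub has $a_v=3$, so Lemma 5.3 allows at most $12s+6$ such disks. No disk touches four trajectories, so each accounts for at most 8 patterns in Lemma 5.2. Sum over the triples. ∎

### 5.3 Rectangles

A triple can be touched by a continuum of rectangles, and a fourth curve can enter and leave these rectangles arbitrarily often. We show that few *distinct* patterns arise.

**Owners.** A trajectory *owns* a side of an axis-parallel box if it has a waypoint on the line through that side. Each side has at most one owner.

Whether an axis-parallel edge meets a box, or its interior, depends only on the order of their coordinates. This gives the **stability rule**: small moves of sides that $t$ does not own change neither whether $t$ meets the box nor whether it meets the interior. In particular, a trajectory that touches a rectangle owns one of its sides, since otherwise we could pull in all four.

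For a triple $Q$, let $V(Q)$ be the set of rectangles that touch all members of $Q$ and have no side owned by a trajectory outside $Q$.

**Lemma 5.4.** *All but at most $n^2+1$ rectangle patterns $P$ satisfy $P\setminus Q=T(R)\setminus Q$ for some triple $Q$ and some $R\in V(Q)$.*

*Proof.* Take $R$ from Lemma 5.2, and let $Q$ be three trajectories that touch it. They own at least three sides. A trajectory that owns no side does not touch $R$, so it lies in $P$ exactly when it meets $R$.

If the remaining side is owned by some $t\notin Q$, move that side slightly: outward if $t\in P$, and inward otherwise. By stability, no other trajectory is affected. If $t\in P$, then $t$ still meets the rectangle. If $t\notin P$, then $t$ misses the old interior. By stability for the other three sides, it misses the new rectangle. ∎

**Anchors.** Fix $Q$. Let $F\subseteq V(Q)$ contain one rectangle for each pattern that occurs in $V(Q)$. It remains to bound $|F|$.

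**Lemma 5.5.** *The set $F$ can be split into $O(\log^2(s+2))$ levels, and each level into $O(\sigma)$ groups, with the following properties.*

- *Each group lies in an open, possibly unbounded box $\Gamma$, and the boxes of one level are disjoint.*
- *The rectangles of a group have a common interior point, the anchor, which lies on no trajectory.*

*Proof.* Let $\nu$ be the largest size of a *packing*, meaning a subfamily with pairwise disjoint interiors. In a packing, at most $12s$ rectangles contain a crossing of $Q$, because each of the at most $3s$ crossings lies in at most four. Join the center of every other rectangle to three contact points. Lemma 5.3 gives $\nu\le24s+6$.

Let $x_0$ be the least coordinate such that the rectangles with right side at most $x_0$ contain a packing of size greater than $\nu/2$. Draw a vertical line just left of $x_0$, avoiding all side and waypoint coordinates. The rectangles entirely to its left have packings of size at most $\nu/2$, and so do those entirely to its right. Keep the rectangles that the line crosses, and recurse on the two sides. The recursion has $O(\log(s+2))$ depths, and nodes of equal depth occupy disjoint open strips.

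Split the rectangles kept at each node in the same way, using horizontal lines. A group consists of the rectangles kept by one vertical and one horizontal line, and its anchor is their intersection. A level is a pair of depths. Choosing one rectangle from each group of a level gives a packing, so a level has at most $\nu$ groups. ∎

**Alternations.** Fix a group and move its anchor to the origin. Describe a rectangle by the distances $u_1,u_2,u_3,u_4>0$ to its right, top, left and bottom sides. Its $i$th corner is $z_i=(u_i,u_{i+1})$, with indices modulo 4.

Within a quadrant we use nonnegative coordinates $(x,y)$. Write $[z]$ for the closed box spanned by the anchor and $z$. Then $T(R)=\bigcup_iT([z_i])$.

A sequence of points of $\Gamma$ in one quadrant *alternates* for $t$ and $t'$ if $x-y$ is monotone along it and its boxes meet, in turn, only $t$ and only $t'$ of the two. Either trajectory may come first. Let $\operatorname{alt}(t,t')$ be the greatest length of such a sequence in any quadrant.

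**Lemma 5.6.** *For each pair $t\ne t'$, the sum of $\operatorname{alt}(t,t')$ over the groups of one level is $O(\sigma)$.*

*Proof.* Take an alternating sequence $z^1,\dots,z^\ell$ with $x-y$ nondecreasing. Consecutive boxes are not nested, so $x$ strictly increases and $y$ strictly decreases.

In $[z^j]$, choose a point $p^j$ on the trajectory that this box meets. We have $p^j\notin[z^{j+1}]$ and $p^{j+1}\notin[z^j]$. So $p^{j+1}$ has strictly larger $x$ and strictly smaller $y$ than $p^j$. The segments from the anchor to the points $p^j$ therefore occur in strict angular order.

Cut each segment at its first point on $t\cup t'$. The resulting legs stay in $\Gamma$ and end alternately on $t\setminus t'$ and $t'\setminus t$. The anchor is thus a hub with $a_v\ge\ell-1$. Apply Lemma 5.3 to all $O(\sigma)$ anchors of the level at once. ∎

**Pinned corners.** A trajectory $A$ *pins* $z$ if $A$ meets $[z]$, but no point of $A\cap[z]$ is smaller than $z$ in both coordinates. A *chain* is a sequence in one quadrant with one coordinate nondecreasing and the other nonincreasing. We need three observations.

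- **(P1)** Each member of $Q$ pins a corner of each rectangle in the group. Indeed, it meets some $[z_i]$, and the points of $[z_i]$ smaller than $z_i$ in both coordinates are interior to the rectangle.
- **(P2)** Of two points pinned by $A$ in one quadrant, neither is smaller than the other in both coordinates. So such points can be sorted into a chain.
- **(P3)** Suppose $A$ pins $(x,y)$ and does not own the side at $y$. Then $x$ is the least value for which $[(x,y)]$ meets $A$, and $A$ owns the side at $x$. Indeed, if a smaller $x$ worked, stability would let us lower $y$ too. The same holds with $x$ and $y$ exchanged.

**Lemma 5.7.** *Let $z^1,z^2,\dots$ be a chain of corners of rectangles in the group.*

*(a) If $A\in Q$ pins all of them, then $T([z^j])\setminus Q$ changes at most $\sum_{t\notin Q}\operatorname{alt}(A,t)$ times.*

*(b) Cut the chain into $\beta$ consecutive blocks, and count the distinct sets $T([z^j])$ in each block. The total is at most $(n+1)\beta+\sum_{\{t,t'\}}\operatorname{alt}(t,t')$.*

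*Proof.* (a) Fix $t\notin Q$, and take a subsequence whose boxes alternately meet and miss $t$. The boxes that miss $t$ meet $A$. For each box that meets $t$, decrease both coordinates of its corner by the same small amount. This loses $A$. It keeps $t$, which owns neither side. The result alternates for $A$ and $t$, so its length is at most $\operatorname{alt}(A,t)$.

(b) Maintain a linear order of $T$. On reaching $z^j$, repeatedly swap an adjacent pair in which a nonmember of $T([z^j])$ precedes a member. Stop when $T([z^j])$ is a prefix.

Successive swaps of the same pair go in opposite directions. The corners at which they occur therefore alternate for that pair, so the pair is swapped at most $\operatorname{alt}(t,t')$ times. An order has $n+1$ prefixes, and each swap changes only one of them. Summing over the blocks gives the bound. ∎

**Lemma 5.8.** *Each level contains $O(\sigma n^2+\sigma^2n)$ rectangles.*

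*Proof.* Distinct rectangles of $F$ have distinct sets $T(R)\setminus Q$. Using (P1), classify each rectangle by choosing a pinned corner for each member of $Q=\{A,B,C\}$. There are $4^3$ classes, and up to symmetry there are two cases.

*Case 1: $A$, $B$, $C$ pin $z_1$, $z_2$, $z_3$, respectively.* Compare two rectangles of this class in one group, and put $\delta_i=(-1)^i(u_i'-u_i)$. By (P2), $\delta_i\delta_{i+1}\ge0$ for $i=1,2,3$.

By (P3), the trajectory that pins $z_i$ owns side $i$ or side $i+1$. Moreover, if exactly one of $\delta_i,\delta_{i+1}$ vanishes, it owns the side whose difference vanishes. It follows that no zero lies between two nonzero terms of $\delta_1,\dots,\delta_4$:

- If $\delta_2=0$ and $\delta_1,\delta_3\ne0$, then $A$ and $B$ both own side 2.
- If $\delta_3=0$ and $\delta_2,\delta_4\ne0$, then $B$ and $C$ both own side 3.
- If $\delta_2=\delta_3=0$ and $\delta_1,\delta_4\ne0$, then $A$ owns side 2 and $C$ owns side 3, leaving neither for $B$.

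So all nonzero $\delta_i$ have the same sign. We can therefore sort the class so that $u_1,u_3$ never decrease and $u_2,u_4$ never increase. Each of the four corners then traces a chain.

Start a new block whenever $T([z_i])\setminus Q$ changes for some $i\le3$. By Lemma 5.7(a), the number of blocks is
$$\beta\le1+\sum_{t\notin Q}\big(\operatorname{alt}(A,t)+\operatorname{alt}(B,t)+\operatorname{alt}(C,t)\big).$$
Within a block, $T([z_4])$ determines the pattern. By Lemma 5.7(b), the class has at most $(n+1)\beta+\sum_{\{t,t'\}}\operatorname{alt}(t,t')$ rectangles in this group. By Lemma 5.6, the sum over the $O(\sigma)$ groups is $O(\sigma n^2)$.

*Case 2: $A$ and $B$ both pin $z_1$.* By (P3), each owns exactly one of sides 1 and 2, and $C$ cannot pin $z_1$. Pulling in the side owned by $A$ loses $A$ from $[z_1]$ and keeps $B$. Pulling in the other side does the reverse.

The possible positions of $z_1$ form a chain by (P2). Applying these two small moves in turn along the chain gives an alternating sequence. So there are at most $\operatorname{alt}(A,B)$ positions. Fix one.

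If $C$ pins $z_2$, then $u_3$ is determined by (P3), since $C$ does not own side 2. Only $u_4$ varies, which gives at most $n+1$ patterns. The case where $C$ pins $z_4$ is symmetric.

If $C$ pins $z_3$, sort the rectangles along the chain of $z_3$. The sets $T([z_2])$ and $T([z_4])$ are monotone, so each changes at most $n$ times. By Lemma 5.7(a), there are at most $1+2n+\sum_{t\notin Q}\operatorname{alt}(C,t)=O(\sigma n)$ patterns.

By Lemma 5.6, the whole level has $O(\sigma)$ positions of $z_1$. So this case contributes $O(\sigma^2n)$. ∎

Multiply the bound of Lemma 5.8 by the number of levels, the number of triples, and the 8 choices of $P\cap Q$ in Lemma 5.4.

**Theorem 5.2.** *Rectangles induce $O\big((\sigma n^5+\sigma^2n^4)\log^2(s+2)\big)$ patterns on any $s$-meeting set of $n$ simple trajectories.*

## 6 Lower Bounds

Let $n\ge6$, $w=\lfloor n/6\rfloor$ and $s\le2^w$. Each construction below uses at most $6w$ simple trajectories. Any remaining trajectories are disjoint segments placed far away.

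**Disks.** Choose distinct unit vectors $v_1,\dots,v_w$ in the open upper halfplane and generic numbers $h_i$. Put $p_i=(1+\eta h_i)v_i$, and consider the disk with center $\eta q$ and radius $1+\eta\rho$. For small $\eta$, it contains $p_i$ if $\rho+\langle q,v_i\rangle>h_i$, and misses $p_i$ if the reverse inequality holds.

These $w$ planes cut $(q,\rho)$-space into $\Omega(w^3)$ cells. Choose one disk per cell. Each $p_i$ lies above the centers of these disks, so a disk meets a vertical segment rising from $p_i$ exactly when it contains $p_i$. Thus $w$ disjoint segments have $\Omega(w^3)$ patterns.

For $s\ge2$, place $g=\lfloor s/2\rfloor$ copies of this configuration far apart in a row. Give the copies distinct codes $Y_1,\dots,Y_g\subseteq\{1,\dots,w\}$. Run $2w$ horizontal trajectories high above the row.

For $i\le w$, trajectory $i$ drops a thin vertical spike to each copy of $p_i$. Trajectory $w+j$ drops a spike to a point near the center of copy $\ell$ exactly when $j\in Y_\ell$. All spikes have different $x$-coordinates. Two trajectories cross at most $2g\le s$ times, and there are $\Omega(gw^3)$ patterns.

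**Wires.** Let $\psi:[\frac14,\frac34]\to\mathbb R$ be piecewise linear. Its *wire* in a given quadrant is the curve
$$|y|=1-|x|+\eta\,\psi(|x|).$$
We choose $\eta$ last, small enough that all wires are strictly monotone.

Describe a rectangle containing the origin by $u_1,\dots,u_4$ as before, with $u_1,u_3\in[\frac14,\frac34]$. Put $e_i=(u_i+u_{i+1}-1)/\eta$. The rectangle meets a wire in quadrant $i$ exactly when $\psi\le e_i$. Here $\psi$ is evaluated at $u_1$ in quadrants 1 and 4, and at $u_3$ in quadrants 2 and 3.

We may choose $u_1,e_1,e_2,e_3$ freely, and then
$$u_3=u_1+\eta(e_2-e_1),\qquad e_4=e_1-e_2+e_3.$$
Alternatively, we may choose $u_1,e_1,u_3,e_3$ freely.

**The fifth degree of freedom.** Choose disjoint closed intervals in $[\frac13,\frac23]$, called *stages*. Let $W$ be a piecewise linear function that takes every value in $[-2w,2w]$ on every stage. Put the constant wires $1,\dots,w$ in each of quadrants 1, 2 and 3. Put the wires $W+1,\dots,W+w$ in quadrant 4.

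Choose any $j_1,\dots,j_4\in\{0,\dots,w\}$ and any stage. Set $e_i=j_i+\frac12$ for $i\le3$. Then pick $u_1$ in the stage with
$$W(u_1)=j_1-j_2+j_3-j_4.$$
Now $e_4-W(u_1)=j_4+\frac12$. So the rectangle meets exactly $j_i$ wires in quadrant $i$, for all four $i$. The oscillation of $W$ makes the four counts independent while the stage remains free.

To record the stage, use $w+1$ stages and put a tiny segment on the positive $x$-axis in each gap between consecutive stages. We obtain $5w$ *pairwise disjoint* trajectories with $(w+1)^5$ patterns.

**Using the meetings.** Let $s\ge4$ and $g=\lfloor s/4\rfloor$, and choose distinct codes $Y_1,\dots,Y_g\subseteq\{1,\dots,w\}$. Use $g(w+1)$ stages $(\ell,i)$, with $1\le\ell\le g$ and $0\le i\le w$, in lexicographic order.

Replace the tiny segments with $2w$ *switch* wires in quadrant 1. Switch $j$ has value $-j$ when on and $w+j$ when off. For $e_1\in[\frac12,w+\frac12]$, the rectangle meets exactly the switches that are on. In stage $(\ell,i)$, turn on the switches in $Y_\ell\cup\{w+1,\dots,w+i\}$.

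Between stages, change the switches linearly, one at a time. Each switch changes at most $2g$ times, and one change crosses any other wire at most once. So the set is $s$-meeting. The pattern identifies the stage, which gives $g(w+1)^5$ patterns.

For a second construction, put these switches and the $w$ constant wires in each of quadrants 1 and 3, and nothing elsewhere. The pairs $(u_1,e_1)$ and $(u_3,e_3)$ are independent. This gives $g^2(w+1)^4$ patterns.

Taking the best construction for each $s$ proves the following.

**Theorem 6.1.** *Let $n\ge6$ and $0\le s\le2^{\lfloor n/6\rfloor}$. Some $s$-meeting set of $n$ simple trajectories has $\Omega(\sigma n^3)$ disk patterns. Some such set has $\Omega(\sigma n^5+\sigma^2n^4)$ rectangle patterns.*

Disjoint simple curves are unique shortest paths in the network that they form. So the worst-case number of rectangle patterns is $\Theta(n^5)$ both for disjoint simple curves and for unique shortest paths in undirected plane networks.

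**Theorem 6.2.** *Let $s\ge4$, with logarithms in base 2. The largest VC-dimension on $s$-meeting sets of simple trajectories lies*

- *between $\log s-2$ and $\log s+3\log\log s+O(1)$ for disks;*
- *between $2\log s-4$ and $2\log s+6\log\log s+O(1)$ for rectangles.*

*Proof.* For the upper bounds, compare $2^n$ with Theorems 5.1 and 5.2.

For the lower bounds, take $w=\lfloor\log s\rfloor-1$ and use all $2^w$ codes. In the disk construction, keep only the $w$ trajectories that record the code. They are shattered, and any two cross at most $2^{w+1}\le s$ times.

For rectangles, put $w$ switches in each of quadrants 1 and 3, with one stage per code. Any two cross at most $2^{w+1}\le s$ times, and all $2w$ are shattered. ∎

The exponent 5 also governs how many regions are needed to represent all regions approximately, which is the role of the net in two-level sampling [13].

**Theorem 6.3.** *Fix $s$. For every finite $s$-meeting set of simple trajectories, there are $O(\varepsilon^{-5})$ rectangles such that every rectangle agrees with one of them on all but an $\varepsilon$ fraction of the trajectories. This bound is tight in the worst case, even for $s=0$.*

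*Proof.* The packing lemma [14, Section 5.3] states that a set system with growth function $O(n^d)$ has $O(\varepsilon^{-d})$ members that pairwise differ on more than an $\varepsilon$ fraction. Apply it with Theorem 5.2 and take a maximal such family.

For tightness, use the disjoint construction with the largest $w$ satisfying $5w<1/\varepsilon$. Each of its $(w+1)^5$ patterns needs its own rectangle. ∎

## 7 Previous and Related Work

The full model, the $O(\log k)$ bound and the first unbounded examples come from Matheny, Xie and Phillips [13]. Theorem 4.1 shows that any such example needs exponentially many meetings in the size of the shattered set. Driemel, Nusser, Phillips and Psarros [8] bound the VC-dimension of Fréchet and Hausdorff balls on curves. Their bounds also grow with the number of waypoints. Shortest-path systems are known to have constant VC-dimension when the paths are treated as sets of vertices [1, 18]. That setting does not cover a region containing arbitrarily many vertices.

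The closest results concern disjoint objects or special regions. Grelier, Ilchi, Miltzow and Smorodinsky [10] show that halfplanes have bounded VC-dimension on disjoint convex sets in the plane, and unbounded VC-dimension on arbitrary convex sets. Aronov, Donakonda, Ezra and Pinchasi [2] and Keszegh [12] use planarity for intersection hypergraphs of pseudo-disks. The $K_5$ argument in Lemma 4.1 is the standard one from this line of work and from balls in planar graphs [7]. The coding step in Lemma 4.2 is Assouad's duality argument [3]. Combining them removes the pseudo-disk assumption, which rectangles violate.

Intersection graphs of curves with boundedly many pairwise crossings have bounded VC-dimension, by work of Pach and Tóth [16]; see also Fox, Pach and Suk [9]. There the restriction applies to all pairs of curves. Here the boundary of a region may cross a trajectory arbitrarily often.

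Counting disk patterns through tritangent disks is the classical method for higher-order Voronoi diagrams, carried out for line segments by Papadopoulou and Zavershynskyi [17]. Theorem 5.1 adapts it to curves. The halving step in Lemma 5.5 follows Károlyi's argument for piercing rectangles [11]. We know of no earlier waypoint-free bound on the growth function of rectangles on curves, or earlier appearance of the exponent 5.

The time needed to scan a sample is a separate question, which we do not address. For rectangles and labeled waypoints, it is a colored depth problem for orthants in $\mathbb R^4$, of the kind studied by Chan [6].

## 8 Conclusion

For planar trajectories and regions of constant complexity, the average number of meetings bounds the sample size in the full model, however detailed the trajectories are. For simple trajectories, we found the growth function of disks up to a constant factor, and that of rectangles up to a factor $O(\log^2(s+2))$, when $s\le2^{\lfloor n/6\rfloor}$.

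Two of the assumptions cannot be dropped. In $\mathbb R^3$, the shattered wires of Theorem 6.2 can be placed at different heights, where they are disjoint and are shattered by tall boxes. In the plane, the same wires can be replaced with monotone staircases, which are non-unique shortest paths in a fine grid.

It remains open whether the logarithmic factor in Theorem 5.2 is needed, and what the exponents are for other shapes, such as ellipses and triangles.
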